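\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Mc}{M_{\mathrm{c}}}
\newcommand{\Rin}{\calR_{\mathrm{in}}}
\newcommand{\Rout}{\calR_{\mathrm{out}}}
\newcommand{\Cout}{C_{\mathrm{out}}}

\begin{document}

\title{The Common Randomness Cost of Strong-Sense Perception in the Gray-Wyner Problem}
\author{Claude}
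\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gray-Wyner lossy source coding when common randomness is rate limited and each reproduced sequence must be exactly i.i.d., with a marginal close to that of its source. The known rate-distortion-perception region constrains only individual symbols. For finite-alphabet memoryless sources and closed perception constraints, we show that the same rates are achievable with enough common randomness, and we give a single-letter formula for the least common randomness rate at every Pareto-optimal rate triple. At other triples, we determine this rate to within the slack in the private rates. For bivariate Gaussian and doubly symmetric binary sources under squared error and perfect perception, we find the entire four-dimensional rate region explicitly. The Gaussian result extends to quadratic Wasserstein perception. Finally, the layered coding formula that is exact for successive refinement can fail in the Gray-Wyner network: for every $\ell$, there are a finite source and distortion measures for which its $\ell$-letter version misses an achievable rate tuple.
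\end{abstract}

\section{Introduction}
Shannon's rate-distortion theory~\cite{Shannon} judges a reconstruction by its average distance from the source. A reconstruction can do well by this measure and still look unnatural. Rate-distortion-perception (RDP) theory, proposed by Blau and Michaeli~\cite{BM} and given a coding theorem by Theis and Wagner~\cite{TW}, therefore also constrains the distribution of the reconstruction.

Chen \emph{et al.}~\cite{Chen} distinguished two kinds of constraint. A \emph{weak-sense} constraint applies to each symbol separately, and common randomness then has no first-order value. A \emph{strong-sense} constraint applies to the whole sequence, and common randomness then becomes a resource. Saldi, Linder and Y\"uksel~\cite{SLY} and Wagner~\cite{Wagner} found its tradeoff with the compression rate for point-to-point systems. Later studies treated i.i.d.\ reconstructions with imperfect marginals~\cite{Xie}, quadratic Wasserstein perception~\cite{Qu,Wang}, and side information~\cite{HWG}. The closest strong-sense result to ours is by Yang, Liu, Yuan and Zhou~\cite[Lemma~3]{SR}, who solved successive refinement with i.i.d.\ reconstructions and limited common randomness.

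In the Gray-Wyner network~\cite{GW}, two decoders share a common message, and each also receives a private message. Yu~\cite{Yu} evaluated the classical region for Gaussian and doubly symmetric binary sources, and Zhou and Yu~\cite{ZY} obtained the Gaussian second-order asymptotics. Yang, Zhang, Yuan and Zhou~\cite[Theorem~1]{YZYZ} characterized the RDP region for finite alphabets under weak-sense, non-perfect perception. Their region does not depend on the available randomness. Their constraint, however, leaves the dependence among reproduced symbols unrestricted, so a reproduced block may be easy to tell from a source block.

This paper strengthens that theorem to strong-sense perception, including perfect perception, and determines what the stronger guarantee costs. For finite alphabets and closed perception constraints, we prove inner and outer bounds whose common randomness rates differ by at most the slack in the private rates (Theorem~\ref{thm:bounds}). They give the exact cost at every Pareto-optimal point of the region of~\cite{YZYZ} (Theorem~\ref{thm:cost}). For Gaussian and doubly symmetric binary sources under squared error and perfect perception, we solve the problem at all rates (Theorem~\ref{thm:explicit}).

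The second private link creates a difficulty that successive refinement does not have. The Gray-Wyner converse puts past source symbols into the common auxiliary variable. The entropy of the common message and the common randomness then no longer bounds what this variable reveals about the reconstructions. Theorem~\ref{thm:gap} shows that this is not merely a weakness of the proof: no fixed number of letters makes the layered formula exact for all sources and distortion measures. We do not determine the exact cost for general sources at triples with positive slack.

\section{Problem Formulation and Definitions}
\subsection*{Notation}
Logarithms have base $2$, $[n]:=\{1,\ldots,n\}$ and $[x]^+:=\max\{x,0\}$. We write $H_{\mathrm b}$ for binary entropy, $D(\cdot\|\cdot)$ for relative entropy, $\TV$ for half the $L^1$ distance, and $Q^n$ for a product distribution or memoryless channel. A triple of nonnegative rates is denoted by $\bR=(R_0,R_1,R_2)$.

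\subsection{Problem Formulation}
The source $(X^n,Y^n)$ has distribution $P_{XY}^n$. The alphabets $\calX$ and $\calY$ also serve as the reconstruction alphabets, and they are finite except when we treat Gaussian sources. The distortion measures are $\Delta_1:\calX^2\to[0,\infty)$ and $\Delta_2:\calY^2\to[0,\infty)$. The perception measures $d_1,d_2$ are nonnegative functions of two distributions that vanish exactly when the two agree. Levels $D_1,D_2,P_1,P_2\ge0$ are fixed and omitted from the notation.

\subsection{Definitions}
\begin{definition}
An $(n,M_0,M_1,M_2,\Mc)$-code uses a seed $K$, uniform on $[\Mc]$ and independent of the source. An encoder maps $(X^n,Y^n,K)$ to $(S_0,S_1,S_2)\in[M_0]\times[M_1]\times[M_2]$. Decoder~1 maps $(K,S_0,S_1)$ to $\hX^n$, and decoder~2 maps $(K,S_0,S_2)$ to $\hY^n$. The three terminals may use independent private randomness.
\end{definition}

\begin{definition}\label{def:ach}
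A tuple $(\bR,C)$ is achievable if there is a sequence of codes such that
\begin{itemize}
\item $\limsup\frac1n\log M_j\le R_j$ for $j=0,1,2$, and $\limsup\frac1n\log\Mc\le C$;
\item $\limsup\frac1n\sum_t\E[\Delta_1(X_t,\hX_t)]\le D_1$ and $\limsup\frac1n\sum_t\E[\Delta_2(Y_t,\hY_t)]\le D_2$;
\item for every $n$, each of $\hX^n$ and $\hY^n$ is an i.i.d.\ sequence, with $d_1(P_X,P_{\hX_1})\le P_1$ and $d_2(P_Y,P_{\hY_1})\le P_2$.
\end{itemize}
Let $\calR$ be the closure of the set of achievable tuples, and let $C^*(\bR):=\inf\{C:(\bR,C)\in\calR\}$.
\end{definition}
The last condition follows~\cite{SLY,Xie} and implies the perception constraint of~\cite{YZYZ}. For $P_1=P_2=0$ it is strong-sense perfect perception: $\hX^n\sim P_X^n$ and $\hY^n\sim P_Y^n$.

\section{Main Results}
\subsection{Preliminaries}
\begin{assumption}\label{as:closed}
The sets $\{Q:d_1(P_X,Q)\le P_1\}$ and $\{Q:d_2(P_Y,Q)\le P_2\}$ are closed.
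\end{assumption}
This holds for lower semicontinuous measures, such as $f$-divergences, and whenever $P_1=P_2=0$. Convexity is not needed. The single-letter distortion and perception constraints are
\begin{equation}\label{eq:dp}
\E[\Delta_1(X,\hX)]\le D_1,\quad \E[\Delta_2(Y,\hY)]\le D_2,\quad d_1(P_X,Q_{\hX})\le P_1,\quad d_2(P_Y,Q_{\hY})\le P_2.
\end{equation}
Let $\calO(\bR)$ be the set of distributions $P_{XY}Q_{W|XY}Q_{\hX|XW}Q_{\hY|YW}$, with $W$ finite, that satisfy \eqref{eq:dp} and
\begin{equation}
R_0\ge I(X,Y;W),\qquad R_1\ge I(X;\hX|W),\qquad R_2\ge I(Y;\hY|W).
\end{equation}
Then $\calR^*:=\{\bR:\calO(\bR)\ne\emptyset\}$ is the region of~\cite[Theorem~1]{YZYZ}.\footnote{That theorem is stated with $|\calW|\le|\calX||\calY|+2$. We allow every finite $\calW$ and use only the larger cardinality bound proved in Appendix~\ref{app:bounds}.} For $\bR\in\calR^*$, define the \emph{private-rate slack}
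\begin{equation}
\sigma(\bR):=\sup\big\{\tau\ge0:\ (R_0,R_1-\tau,R_2)\in\calR^*\ \text{or}\ (R_0,R_1,R_2-\tau)\in\calR^*\big\}.
\end{equation}
Every Pareto-optimal triple of $\calR^*$ has zero slack.

Our bounds use distributions that satisfy \eqref{eq:dp} and have the form
\begin{equation}\label{eq:fact}
P_{XY}\,Q_{W|XY}\,Q_{U|XW}\,Q_{V|YW}\,Q_{\hX|WU}\,Q_{\hY|WV}
\end{equation}
with $W,U,V$ finite. Consider the inequalities
\begin{gather}
R_0\ge I(X,Y;W),\qquad R_1\ge I(X;U|W),\qquad R_2\ge I(Y;V|W),\label{eq:rates}\\
R_0+R_1+C\ge I(\hX;W,U),\qquad R_0+R_2+C\ge I(\hY;W,V),\label{eq:total}\\
R_0+C\ge\max\{I(\hX;W),I(\hY;W)\}.\label{eq:base}
\end{gather}
Let $\Rout$ be the set of nonnegative tuples $(\bR,C)$ for which some such distribution satisfies \eqref{eq:rates} and \eqref{eq:total}. Define $\Rin$ by also requiring \eqref{eq:base}. Put $\Cout(\bR):=\inf\{C:(\bR,C)\in\Rout\}$.

We also treat two specific sources, both with $\E[XY]=\rho\in(0,1)$. In the \emph{Gaussian} source, $X$ and $Y$ are jointly normal with zero means and unit variances. In the \emph{doubly symmetric binary} source, each is uniform on $\{-1,1\}$, so squared error is four times the Hamming distortion. For these sources respectively, let
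\begin{equation}
\kappa(x):=-\tfrac12\log(1-x)\qquad\text{and}\qquad\kappa(x):=1-H_{\mathrm b}\big(\tfrac{1-\sqrt x}{2}\big).
\end{equation}
Let $\gamma:=\kappa^{-1}$, with $\gamma(r):=1$ for $r\ge1$ in the binary case. For $\alpha_1,\alpha_2\ge0$, at most $1$ in the binary case, put $s_j:=\sqrt{\gamma(\alpha_j)}$ and
\begin{equation}\label{eq:ups}
\Upsilon(\alpha_1,\alpha_2):=\begin{cases}
\alpha_1,& s_2\le\rho s_1,\\
\alpha_2,& s_1\le\rho s_2,\\
\alpha_1+\alpha_2-I(X;Y),& s_1s_2\ge\rho,\\
\Upsilon_0,&\text{otherwise}.
\end{cases}
\end{equation}
For the Gaussian source, $\Upsilon_0:=\frac12\log\frac{1-\rho^2}{1-\rho^2-s_1^2-s_2^2+2\rho s_1s_2}$. For the binary source, $\Upsilon_0:=H(X,Y)-H(\pi)$, where $\pi(x,y):=(1+s_1x+s_2y+\rho xy)/4$. The function $\Upsilon$ is continuous. Yu~\cite{Yu} proved that, for both sources and every random variable $W$,
\begin{equation}\label{eq:yu}
I(X,Y;W)\ge\Upsilon\big(I(X;W),I(Y;W)\big).
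\end{equation}

\subsection{Results and Discussions}
\begin{theorem}\label{thm:bounds}
For finite alphabets and under Assumption~\ref{as:closed}, $\Rin\subseteq\calR\subseteq\Rout$. The rate $C^*(\bR)$ is finite if and only if $\bR\in\calR^*$. In that case $C^*(\bR)\le\log\max\{|\calX|,|\calY|\}$ and
\begin{equation}\label{eq:sandwich}
\Cout(\bR)\le C^*(\bR)\le\Cout(\bR)+\sigma(\bR).
\end{equation}
\end{theorem}

At zero slack, $U$ and $V$ can be eliminated. For $Q\in\calO(\bR)$, define the posterior distributions
\begin{equation}
\Theta_1:=Q_{X|W\hX}(\cdot|W,\hX),\qquad\Theta_2:=Q_{Y|W\hY}(\cdot|W,\hY),
\end{equation}
regarded as random variables with finitely many values.

\begin{theorem}\label{thm:cost}
For finite alphabets and under Assumption~\ref{as:closed}, every $\bR\in\calR^*$ with $\sigma(\bR)=0$, and in particular every Pareto-optimal triple, satisfies
\begin{equation}\label{eq:cost}
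C^*(\bR)=\min_{Q\in\calO(\bR)}\max\big\{0,\ I(\hX;W,\Theta_1)-R_0-R_1,\ I(\hY;W,\Theta_2)-R_0-R_2\big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:explicit}
Consider the Gaussian or doubly symmetric binary source, with squared error and $P_1=P_2=0$. A nonnegative tuple $(\bR,C)$ lies in $\calR$ if and only if there is $(\alpha_1,\alpha_2)$ with $\Upsilon(\alpha_1,\alpha_2)\le R_0$ and
\begin{equation}\label{eq:explicit}
D_j\ge D_j^0:=2-2\sqrt{\gamma(\alpha_j+R_j)\,\gamma(R_0+R_j+C)},\qquad j=1,2.
\end{equation}
\end{theorem}

Let $\mathsf W_2$ be the quadratic Wasserstein distance, and let $\psi(a,b,P):=a+\big(\big[\sqrt{[b-a]^+}-\sqrt P\big]^+\big)^2$.

\begin{corollary}\label{cor:w2}
For the Gaussian source with squared error, replace the last condition of Definition~\ref{def:ach} by $\mathsf W_2^2(P_X^n,P_{\hX^n})\le nP_1$ and $\mathsf W_2^2(P_Y^n,P_{\hY^n})\le nP_2$, with no i.i.d.\ requirement. Then the characterization in Theorem~\ref{thm:explicit} holds for all $P_1,P_2\ge0$, with \eqref{eq:explicit} replaced by
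\begin{equation}
D_j\ge\psi\big(2^{-2(\alpha_j+R_j)},D_j^0,P_j\big),\qquad j=1,2.
\end{equation}
\end{corollary}

\begin{theorem}\label{thm:gap}
For every integer $\ell\ge1$, there are a finite-alphabet source, $\{0,1\}$-valued distortion measures and a triple $\bR$ with the following properties at $D_1=D_2=P_1=P_2=0$. The tuple $(\bR,0)$ lies in $\calR$. However, no distribution $P_{XY}^\ell Q_{WUV|X^\ell Y^\ell}Q_{\hX^\ell|WU}Q_{\hY^\ell|WV}$ with finite $W,U,V$, zero distortions, $\hX^\ell\sim P_X^\ell$ and $\hY^\ell\sim P_Y^\ell$ satisfies
\begin{gather}
\ell(R_0+R_1+R_2)\ge I(X^\ell,Y^\ell;W,U,V)+I(U;V|W),\label{eq:g1}\\
\ell(R_0+R_1)\ge I(\hX^\ell;W,U),\qquad\ell(R_0+R_2)\ge I(\hY^\ell;W,V),\label{eq:g2}\\
\ell R_0\ge\max\{I(\hX^\ell;W),I(\hY^\ell;W)\}.\label{eq:g3}
\end{gather}
\end{theorem}

Section~\ref{sec:ach} proves the inner bound, and the appendices contain the remaining proofs. Four points help to place the results.

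Firstly, Theorem~\ref{thm:bounds} shows that the whole region of~\cite{YZYZ} survives the passage to i.i.d.\ reconstructions, provided that enough common randomness is supplied. Theorem~\ref{thm:cost} reads the required amount from the optimizers of that region. For a single decoder and constant $W$, the expression becomes $H(\Theta_1|X)$, the necessary conditional entropy of Cuff, Permuter and Cover~\cite{CPC}. The use of a sufficient statistic comes from their work. The additional step here is that zero slack makes \eqref{eq:base} redundant.

Secondly, the cost can be positive. Take the binary source of Theorem~\ref{thm:explicit}, with $R_1,R_2>0$ and $\sigma(\bR)=0$. Every feasible $(\alpha_1,\alpha_2)$ has $\gamma(\alpha_j+R_j)=(1-D_j/2)^2$ and $D_j<2$, since otherwise $R_j$ could be lowered. Hence \eqref{eq:explicit} gives
\begin{equation}
C^*(\bR)=\big[1-R_0-\min\{R_1,R_2\}\big]^+.
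\end{equation}

Thirdly, at $R_0=0$ the Gaussian formulas reduce to those of~\cite{Wagner,Qu}. There, perfect perception without common randomness doubles the mean squared error. In the Gray-Wyner network, $D_j^0$ is strictly below twice the classical distortion $2^{-2(\alpha_j+R_j)}$ whenever $0<\alpha_j<R_0$, even for $C=0$. The $R_0-\alpha_j$ common bits that do not describe source $j$ act as a seed for decoder $j$. Side information plays a similar role in~\cite{HWG}.

Finally, under \eqref{eq:fact}, the sum of the three bounds in \eqref{eq:rates} equals $I(X,Y;W,U,V)+I(U;V|W)$. Theorem~\ref{thm:gap} therefore rules out the $\ell$-letter version of $\Rin$. It also rules out the larger region with cumulative rate constraints that is suggested by~\cite[Lemma~3]{SR}. It does not exclude single-letter formulas of a different form. The construction is inspired by the random-graph counterexample of Feige and Verbitsky~\cite{FV} for parallel repetition of two-prover games.

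\section{Achievability Proof of Theorem~\ref{thm:bounds}}\label{sec:ach}
We use Cuff's likelihood encoding and soft covering~\cite{Cuff}, followed by a coupling correction as in~\cite{SLY,Wagner,SR}. The argument also covers Gaussian variables with squared error. The next lemma is from~\cite[Section~VII]{Cuff}, and we include a short proof.

\begin{lemma}\label{lem:sc}
Let $I(A;W,U)<\infty$ and $\varepsilon>0$. Draw $W^n(i)$, $i\in[L_0]$, independently from $Q_W^n$. Given these, draw $U^n(i,j)$, $j\in[L_1]$, independently from $Q_{U|W}^n(\cdot|W^n(i))$. Put $\Phi_i:=\frac1{L_1}\sum_jQ_{A|WU}^n(\cdot|W^n(i),U^n(i,j))$.
\begin{itemize}
\item[(a)] If $L_1\ge2^{n(I(A;U|W)+\varepsilon)}$, then $\E\,\TV\big(\Phi_1,Q_{A|W}^n(\cdot|W^n(1))\big)\to0$.
\item[(b)] If $L_0\ge2^{n(I(A;W)+\varepsilon)}$ and $L_0L_1\ge2^{n(I(A;W,U)+\varepsilon)}$, then $\E\,\TV\big(\frac1{L_0}\sum_i\Phi_i,Q_A^n\big)\to0$.
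\end{itemize}
\end{lemma}
\begin{proof}
For (b), let $g$ and $g_0$ be the densities of $Q_{A|WU}^n$ and $Q_{A|W}^n$ with respect to $Q_A^n$. Set $\tilde g:=g$ when $g\le2^{n(I(A;W,U)+\varepsilon/2)}$ and $g_0\le2^{n(I(A;W)+\varepsilon/2)}$, and $\tilde g:=0$ otherwise. The expected mass $\beta_n$ removed by this truncation is the $Q_{WUA}^n$-probability that one of the two inequalities fails. It vanishes by the law of large numbers.

For fixed $a^n$, we have $\E[g|W^n]=g_0$ and $\E[g_0]=1$. The average of $\tilde g$ over the codewords thus has variance at most
\[
\frac{\E[\tilde g^2]}{L_0L_1}+\frac{\E\big[\E[\tilde g|W^n]^2\big]}{L_0}\le2\cdot2^{-n\varepsilon/2}.
\]
So the expected $L^1$ distance is at most $2\beta_n+\sqrt2\cdot2^{-n\varepsilon/4}$. For (a), condition on $W^n(1)$, take the density with respect to $Q_{A|W}^n$, and truncate it at $2^{n(I(A;U|W)+\varepsilon/2)}$. Only the first variance term is then present.
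\end{proof}

\subsubsection{Codebook Generation}
Fix $\varepsilon>0$ and a distribution satisfying \eqref{eq:dp} and \eqref{eq:fact}--\eqref{eq:base}. Put $M_j:=\lceil2^{n(R_j+\varepsilon)}\rceil$ and $\Mc:=\lceil2^{nC}\rceil$. For each $(k,s_0)$, independently draw $W^n(k,s_0)\sim Q_W^n$. Given this codeword, independently draw $U^n(k,s_0,s_1)$ through $Q_{U|W}^n$ for each $s_1$, and $V^n(k,s_0,s_2)$ through $Q_{V|W}^n$ for each $s_2$.

\subsubsection{Coding Scheme}
Given $(x^n,y^n,k)$, the encoder draws $s_0$ with probability proportional to $Q_{XY|W}^n(x^n,y^n|W^n(k,s_0))$. It then draws $s_1$ with probability proportional to
\[
Q_{X|WU}^n\big(x^n|W^n(k,s_0),U^n(k,s_0,s_1)\big),
\]
and draws $s_2$ from $y^n$ in the same way. If all weights vanish, it uses index $1$. Decoder~1 passes its two codewords through $Q_{\hX|WU}^n$ to obtain a preliminary output $\tilde X^n$. Decoder~2 obtains $\tilde Y^n$ likewise.

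\subsubsection{Distortion Analysis}
For a fixed codebook, let $\mathsf P$ be the actual law, and define two auxiliary laws.

Under $\mathsf P'$, the pair $(K,S_0)$ is uniform, $(X^n,Y^n)$ is drawn through $Q_{XY|W}^n$ from $W^n(K,S_0)$, and the remaining variables are produced by the code. Both $\mathsf P$ and $\mathsf P'$ have the same conditional law of $S_0$ given $(K,X^n,Y^n)$. Their distance is therefore that of their $(K,X^n,Y^n)$-marginals. Its expectation vanishes by Lemma~\ref{lem:sc}(a), applied with a constant first layer, because $R_0\ge I(X,Y;W)$.

Under $\mathsf P''$, the triple $(K,S_0,S_1)$ is uniform, $X^n$ is drawn through $Q_{X|WU}^n$ from the indexed codewords, and $\tilde X^n$ is produced by the decoder. Both $\mathsf P'$ and $\mathsf P''$ have the same conditional law of $S_1$ given $(K,S_0,X^n)$. Since $R_1\ge I(X;U|W)$, Lemma~\ref{lem:sc}(a) applies to their $(K,S_0,X^n)$-marginals. Combining the two comparisons gives
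\begin{equation}\label{eq:close}
\E\,\TV\big(\mathsf P_{X^n\tilde X^n},\mathsf P''_{X^n\tilde X^n}\big)\to0.
\end{equation}
The codebook average of $\mathsf P''_{X^n\tilde X^n}$ is $Q_{X\hX}^n$. By Chebyshev's inequality and \eqref{eq:close}, the codebook average of
\begin{equation}\label{eq:excess}
\mathsf P\Big\{\frac1n\sum_t\Delta_1(X_t,\tilde X_t)>D_1+n^{-1/4}\Big\}
\end{equation}
tends to zero.

\subsubsection{Perception Analysis}
By \eqref{eq:total} and \eqref{eq:base}, Lemma~\ref{lem:sc}(b) applies to $\mathsf P''_{\tilde X^n}$ with $L_0=\Mc M_0$ and $L_1=M_1$. With \eqref{eq:close}, it gives $\E\,\TV(\mathsf P_{\tilde X^n},Q_{\hX}^n)\to0$. Fix codebooks for which this distance, the probability \eqref{eq:excess} and their two analogues for decoder~2 all vanish.

Decoder~1 now passes $\tilde X^n$ through the kernel of a maximal coupling of $\mathsf P_{\tilde X^n}$ and $Q_{\hX}^n$. The output $\hX^n$ has law exactly $Q_{\hX}^n$ and equals $\tilde X^n$ with probability $1-o(1)$. Its block distortion therefore exceeds $D_1+n^{-1/4}$ with vanishing probability. The block distortion also has a uniformly bounded second moment. This is clear for finite alphabets, and $\E[(X_t-\hX_t)^4]\le48$ for standard normal marginals. By the Cauchy-Schwarz inequality, the expected distortion is at most $D_1+o(1)$. Decoder~2 does the same. Letting $\varepsilon\to0$ proves $\Rin\subseteq\calR$.

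\section{Conclusion}
For finite sources with closed perception constraints, we found the common randomness rate that i.i.d.\ reconstructions require at every Pareto-optimal point of the Gray-Wyner RDP region. For Gaussian and doubly symmetric binary sources under squared error and perfect perception, we found the full region. The exact rate for general sources at triples with positive slack remains open, and Theorem~\ref{thm:gap} shows that the layered formula cannot supply it. Perception constraints on the joint law of $(\hX^n,\hY^n)$ are another natural direction.

\appendices
\section{Proof of the General Bounds (Theorem~\ref{thm:bounds})}\label{app:bounds}
\subsection{Cardinality Bounds}
Fix a distribution \eqref{eq:fact} and a value $w$. For each $u$, list the laws of $X$ and $\hX$, their entropies, and the expected distortion, all conditioned on $(W,U)=(w,u)$. This vector has $2|\calX|+1$ free coordinates. By Carath\'eodory's theorem, $2|\calX|+2$ values of $U$ suffice to preserve its mean given $w$. Similarly, $2|\calY|+2$ values of $V$ suffice.

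Next, conditioned on $W=w$, list the laws of $(X,Y)$, $\hX$ and $\hY$, the two distortions, and
\[
H(X,Y),\quad I(X;U),\quad I(Y;V),\quad H(\hX),\quad H(\hY),\quad H(\hX|U),\quad H(\hY|V).
\]
The same theorem shows that $|\calX||\calY|+|\calX|+|\calY|+7$ values of $W$ suffice. These reductions preserve every quantity in \eqref{eq:dp} and \eqref{eq:rates}--\eqref{eq:base}. We may thus work in a compact set of distributions. By Assumption~\ref{as:closed}, membership in $\Rout$ is preserved under limits of the rates and the distortion levels.

\subsection{Converse Proof}
Consider one code satisfying the perception condition, and let $(\bR,C)$ denote its actual rates. Put $Z_t:=(X_t,Y_t)$ and $W_t:=(K,S_0,Z^{t-1})$. Since the source is i.i.d.\ and independent of $K$,
\begin{align}
nR_0&\ge I(Z^n;S_0|K)=\sum_tI(Z_t;W_t),\\
nR_1&\ge I(Z^n;S_1|K,S_0)=\sum_tI(Z_t;S_1|W_t)\ge\sum_tI(X_t;S_1|W_t).
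\end{align}
Moreover,
\begin{equation}
n(R_0+R_1+C)\ge I(\hX^n;K,S_0,S_1)\ge\sum_tI(\hX_t;K,S_0,S_1)=\sum_tI(\hX_t;W_t,S_1).
\end{equation}
The second inequality holds because $\hX^n$ is i.i.d. The equality follows from the Markov chain $Z^n-(K,S_0,S_1)-\hX^n$. The same bounds hold for decoder~2.

Let $T$ be uniform on $[n]$ and independent of everything else. Set
\begin{equation}\label{eq:aux}
(X,Y,\hX,\hY):=(X_T,Y_T,\hX_T,\hY_T),\qquad W:=(W_T,T),\qquad U:=S_1,\qquad V:=S_2.
\end{equation}
Each of $(X,Y)$, $\hX$ and $\hY$ is independent of $T$. Hence \eqref{eq:rates} and \eqref{eq:total} hold, and \eqref{eq:dp} holds at the distortions of the code. We also have $X-(W,U)-\hX$ and $Y-(W,V)-\hY$.

All the constraints depend only on the marginals of $(X,Y,W)$, $(X,W,U,\hX)$ and $(Y,W,V,\hY)$. By the two Markov chains, the distribution \eqref{eq:fact} built from these marginals preserves them. Taking limits along the sequence of codes proves $\calR\subseteq\Rout$.

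\subsection{Comparison of the Bounds}
Let $(\bR,C)\in\Rout$, with a distribution satisfying \eqref{eq:rates} and \eqref{eq:total}. Data processing gives
\begin{equation}\label{eq:dpi}
I(X;\hX|W)\le\min\{I(X;U|W),I(\hX;U|W)\},
\end{equation}
and likewise for $Y$. So the marginal of $(X,Y,W,\hX,\hY)$ lies in $\calO(\bR)$, and $\bR\in\calR^*$. The triple $(R_0,I(X;\hX|W),R_2)$ also lies in $\calR^*$, whence
\begin{equation}\label{eq:slack}
I(X;\hX|W)\ge R_1-\sigma(\bR).
\end{equation}
By \eqref{eq:total}, \eqref{eq:dpi} and \eqref{eq:slack},
\begin{equation}
I(\hX;W)=I(\hX;W,U)-I(\hX;U|W)\le R_0+C+\sigma(\bR).
\end{equation}
The same holds for $\hY$. Thus $(\bR,C+\sigma(\bR))\in\Rin$, which proves \eqref{eq:sandwich}.

Finally, let $Q\in\calO(\bR)$. The choice $U=\hX$, $V=\hY$ satisfies \eqref{eq:rates}--\eqref{eq:base} with $C=\log\max\{|\calX|,|\calY|\}$. This completes the proof of Theorem~\ref{thm:bounds}.

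\section{Proof of the Exact Cost (Theorem~\ref{thm:cost})}
By \eqref{eq:sandwich}, $C^*(\bR)=\Cout(\bR)$. Let $c(Q)$ be the maximum in \eqref{eq:cost}.

Take any $Q\in\calO(\bR)$. The law of $X$ given $(W,\Theta_1,\hX)$ is $\Theta_1$, so $X-(W,\Theta_1)-\hX$. Since $\Theta_1$ is a function of $(W,\hX)$, we have $I(X;\Theta_1|W)\le I(X;\hX|W)\le R_1$. The same holds for $\Theta_2$. The choice $U=\Theta_1$, $V=\Theta_2$ therefore shows that $\Cout(\bR)\le c(Q)$.

Conversely, compactness gives a distribution satisfying \eqref{eq:rates} and \eqref{eq:total} at $C=\Cout(\bR)$. Let $Q\in\calO(\bR)$ be its marginal. By \eqref{eq:slack} with $\sigma(\bR)=0$,
\[
I(X;\hX|W)\ge R_1\ge I(X;U|W)=I(X;U,\hX|W).
\]
Hence $I(X;U|W,\hX)=0$, and almost surely
\[
\Theta_1=Q_{X|WU\hX}(\cdot|W,U,\hX)=Q_{X|WU}(\cdot|W,U).
\]
So $\Theta_1$ is a function of $(W,U)$, and $I(\hX;W,\Theta_1)\le I(\hX;W,U)\le R_0+R_1+\Cout(\bR)$. The same argument applies to $\Theta_2$. Therefore $c(Q)\le\Cout(\bR)$, which proves \eqref{eq:cost} and shows that the minimum is attained.

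\section{Proof of the Explicit Regions (Theorem~\ref{thm:explicit} and Corollary~\ref{cor:w2})}
\subsection{Achievability Proof}
For $s\in[0,1]$, define a channel $\sN_s$. In the Gaussian case, it multiplies the input by $s$ and adds independent centered normal noise of variance $1-s^2$. In the binary case, it flips the sign with probability $(1-s)/2$. It preserves $P_X$ and has mutual information $\kappa(s^2)$ under this input. Also, $\sN_s\sN_{s'}=\sN_{ss'}$.

Fix $(\alpha_1,\alpha_2)$ as in the theorem. Following~\cite{Yu}, construct $W=(W_1,W_2)$, with $W_1,W_2\sim P_X$, according to the cases of \eqref{eq:ups}.
\begin{itemize}
\item In the first case, let $W_1=W_2$. Generate $X$ from $W_1$ through $\sN_{s_1}$, and $Y$ from $X$ through $\sN_\rho$. The second case is symmetric.
\item In the third case, generate $W_2$ from $W_1$ through $\sN_{\rho/(s_1s_2)}$. Generate $X$ from $W_1$ and $Y$ from $W_2$ through independent channels $\sN_{s_1}$ and $\sN_{s_2}$.
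\item In the last case, let $W_1=W_2$ have correlations $s_1,s_2$ with $X,Y$. Take the three variables jointly Gaussian, or with binary law $(1+s_1wx+s_2wy+\rho xy)/8$. The conditions $s_1s_2<\rho<\min\{s_1/s_2,s_2/s_1\}$ make these laws valid.
\end{itemize}
In every case, $I(X,Y;W)=\Upsilon(\alpha_1,\alpha_2)\le R_0$. In the first case, increase $\alpha_2$ so that $s_2=\rho s_1$, and act symmetrically in the second case. This can only lower $D_j^0$. Now the laws of $X$ and $Y$ given $W$ are $\sN_{s_1}(\cdot|W_1)$ and $\sN_{s_2}(\cdot|W_2)$. In particular, $\alpha_1=I(X;W)\le R_0$ and $\alpha_2=I(Y;W)\le R_0$.

Put $s':=\sqrt{\gamma(\alpha_1+R_1)}$ and $s'':=\sqrt{\gamma(R_0+R_1+C)}$, so that $s_1\le s'\le s''$. Read $0/0$ as $1$. Specify the law of $(W,U,X,\hX)$ by generating $U$ from $W_1$ through $\sN_{s_1/s'}$, and then $X$ and $\hX$ independently from $U$ through $\sN_{s'}$ and $\sN_{s''}$. This preserves the law of $(W,X)$ and defines $Q_{U|XW}$ and $Q_{\hX|WU}$. We have $\hX\sim P_X$ and
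\[
\E[(X-\hX)^2]=2-2s's''=D_1^0,\quad I(X;U|W)=\kappa(s'^2)-\alpha_1\le R_1,\quad I(\hX;W,U)=\kappa(s''^2)\le R_0+R_1+C.
\]

It remains to check \eqref{eq:base}. If $s'=1$, then $\hX=X$ and $I(\hX;W)=\alpha_1\le R_0$. If $s'<1$, then $I(X;U|W)=R_1$. Passing $\hX$ through $\sN_{s'/s''}$ reproduces the law of $X$ given $(W,U)$, so $I(\hX;U|W)\ge R_1$. Hence $I(\hX;W)\le R_0+C$. Construct $(V,\hY)$ in the same way and apply Section~\ref{sec:ach}.

\subsection{Converse Proof}
For $A\sim P_X$ and any random variable $B$,
\begin{equation}\label{eq:mmse}
\E\big[\E[A|B]^2\big]\le\gamma(I(A;B)).
\end{equation}
In the Gaussian case this is the distortion-rate bound. In the binary case, $I(A;B)=\E[\kappa(\E[A|B]^2)]$, and
\[
\kappa(x)=(\log e)\sum_{i\ge1}\frac{x^i}{2i(2i-1)}
\]
is increasing and convex. Jensen's inequality then gives \eqref{eq:mmse}.

Take a code with perfect perception and actual rates $(\bR,C)$. The derivation of \eqref{eq:rates} and \eqref{eq:total} for the variables \eqref{eq:aux} did not use finiteness of the source alphabets. Put $\alpha_1:=I(X;W)$ and $\alpha_2:=I(Y;W)$. By \eqref{eq:yu}, $\Upsilon(\alpha_1,\alpha_2)\le R_0$.

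Let $B:=(K,S_0,S_1,T)$, which is a function of $(W,U)$, and let $a_1:=\E[(X-\E[X|B])^2]$. By \eqref{eq:rates} and \eqref{eq:mmse},
\begin{equation}\label{eq:a}
1-a_1\le\gamma(\alpha_1+R_1).
\end{equation}
Since $X-B-\hX$, the Cauchy-Schwarz inequality, \eqref{eq:total} and \eqref{eq:mmse} give
\begin{equation}\label{eq:b}
\E[(X-\hX)^2]=2-2\E\big[\E[X|B]\,\E[\hX|B]\big]\ge2-2\sqrt{(1-a_1)\gamma(R_0+R_1+C)}\ge D_1^0.
\end{equation}
The same holds for decoder~2. Along a sequence of codes, $(\alpha_1,\alpha_2)$ stays bounded because $\alpha_j\le R_0$. Passing to a convergent subsequence proves the converse.

\subsection{Wasserstein Perception}
We use the following result of Freirich, Michaeli and Meir~\cite[Theorem~1]{FMM}. Suppose that a square-integrable vector $X^n$ is estimated from a fixed observation. Let $na$ be the minimum mean squared error, and let $nb$ be the minimum among randomized estimates with the same law as $X^n$. Then the minimum subject to $\mathsf W_2^2(P_{X^n},P_{\hX^n})\le nP$ is $n\psi(a,b,P)$. The function $\psi$ is continuous and nondecreasing in $a$ and $b$, since it equals $a$ for $b-a\le P$ and $b+P-2\sqrt{P(b-a)}$ otherwise.

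Fix an encoder, and let $(a_j,b_j)$ be these quantities for decoder $j$, whose observation is $(K,S_0,S_j)$. Apply \eqref{eq:a} and \eqref{eq:b} with the best perfect-perception decoders. This gives $a_j\ge2^{-2(\alpha_j+R_j)}$ and $b_j\ge D_j^0$. Monotonicity of $\psi$ and the same limiting argument prove the converse of Corollary~\ref{cor:w2}.

For achievability, fix $(\alpha_1,\alpha_2)$ with $\Upsilon(\alpha_1,\alpha_2)\le R_0$. Theorem~\ref{thm:explicit} provides encoders with $b_j\le D_j^0+o(1)$. If $R_0+R_j+C>0$, the first inequality in \eqref{eq:b} then forces $a_j\le2^{-2(\alpha_j+R_j)}+o(1)$. Otherwise $\alpha_j=R_j=0$, and this bound is trivial. Replacing each decoder by the optimal one at perception level $P_j$ completes the proof.

\section{Proof of the Multi-Letter Gap (Theorem~\ref{thm:gap})}
The source below contains a random edge of a sparse graph, and each decoder must learn one endpoint. A long code groups the times at which the same edge occurs. This makes the private messages short while revealing little about the outputs through the common message. We show that $\ell$ letters cannot imitate this grouping.

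\subsection{Construction}
Fix $\ell$, let $q$ be a large integer, and put
\[
\lambda:=6\ell,\qquad L:=\log q,\qquad N:=q^{2\lambda}.
\]
The notation $O(\cdot)$ refers to $q\to\infty$, with constants depending only on $\ell$.

There is a bipartite graph $\calE\subseteq[N]\times[N]$ such that
\begin{itemize}
\item[(G1)] every degree lies in $[N/(2q),2N/q]$;
\item[(G2)] any $q$ left vertices and $q$ right vertices span at most $3q\log N$ edges.
\end{itemize}
Indeed, include each edge independently with probability $1/q$. By the Chernoff bound, (G1) fails with probability at most $4Ne^{-N/(8q)}$. A binomial variable with mean $q$ exceeds $t\ge6q$ with probability at most $2^{-t}$. So (G2) fails with probability at most $N^{2q}N^{-3q}$. Both bounds tend to zero.

Let $\xi=(\xi_1,\xi_2)$ be uniform on $\calE$. By (G1), $\Pr\{\xi_j=i\}\le4/N$ and $\log|\calE|=(4\lambda-1)L+O(1)$. Put $J:=\lceil|\calE|^{1-1/\lambda}\rceil$ and
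\begin{equation}
R_0:=2\log J+3,\qquad R_1=R_2:=2L.
\end{equation}
Then
\begin{equation}\label{eq:sum}
R_0+R_1+R_2=\log J+\log|\calE|+L/\lambda+O(1).
\end{equation}

Let $\mu$ be the uniform law on functions $G:[N]\to[q^2]$, and let $\mu_i$ be $\mu$ conditioned on $G(i)=1$. Let $\nu_{j,r}:=\E[\mu_{\xi_j}^r]$ be the law of $r$ such functions conditioned at the same random vertex $\xi_j$. The integral $\int\frac{d\mu_i}{d\mu}\frac{d\mu_{i'}}{d\mu}\,d\mu$ equals $q^2$ if $i=i'$, and $1$ otherwise. For $r\le\lambda$, Jensen's inequality therefore gives
\begin{equation}\label{eq:chi}
D(\nu_{j,r}\|\mu^r)\le\log\int\Big(\frac{d\nu_{j,r}}{d\mu^r}\Big)^2d\mu^r\le\log\Big(1+\frac{4q^{2r}}N\Big)\le\log5.
\end{equation}

Let $F:[J]\to[J]$ be a uniformly random function. For $j=1,2$, let $A_j^\circ$ be uniform on $[J]^2$ and let $G_j^\circ\sim\nu_{j,1}$. Take these variables and $\xi$ mutually independent, and set
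\[
X:=(F,\xi_1,A_1^\circ,G_1^\circ),\qquad Y:=(F,\xi_2,A_2^\circ,G_2^\circ).
\]
Write $(A_j,G_j)$ for the last two coordinates of the output of decoder $j$. Its distortion is $0$ if
\begin{equation}\label{eq:win}
A_j\text{ lies on the graph of }F\qquad\text{and}\qquad G_j(\xi_j)=1,
\end{equation}
and $1$ otherwise. The coordinates $A_j^\circ,G_j^\circ$ serve only to fix the output law. Under perfect perception, $A_j$ is uniform on $[J]^2$, $G_j\sim\nu_{j,1}$, and the two are independent. An extra subscript $t$ will denote time.

\subsection{Achievability Proof}
Fix $q$ and consider a block of $m$ source symbols. In this subsection, $o(\cdot)$ refers to $m\to\infty$. Put $b:=\lfloor(m-m^{2/3})/(\lambda|\calE|)\rfloor$ and $g:=b|\calE|$.

With probability $1-o(1)$, every edge occurs at least $\lambda b$ times in the edge sequence $\xi^m$. On this event, choose uniformly a list of $g$ disjoint $\lambda$-subsets of $[m]$ such that the edge is constant on each subset and each edge labels exactly $b$ subsets. Let $\Pi$ consist of this list, without its labels, and the edges at the $o(m)$ unlisted times. Off this event, let $\Pi:=\xi^m$.

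Given a value of $\Pi$ of the first kind, all admissible labelings produce edge sequences of the same type. They are thus equally likely. The labels are uniform on a type class of size at least $|\calE|^g(g+1)^{-|\calE|}$, and hence
\begin{equation}\label{eq:group}
H(\xi^m|\Pi)\ge\frac m\lambda\log|\calE|-o(m),\qquad H(\xi_j^m|\Pi)\le g\log N\le2mL.
\end{equation}

Independently for each $t$, let $A_t$ be a uniform point on the graph of $F_t$. Set $W:=(A^m,\Pi)$, $U:=\xi_1^m$ and $V:=\xi_2^m$. Decoder $j$ takes $A_{j,t}=A_t$ and draws $G_{j,t}\sim\mu_{\xi_{j,t}}$ independently over $t$. It draws its first two coordinates afresh from their source law. The outputs have laws $P_X^m$ and $P_Y^m$, and \eqref{eq:win} always holds.

Given $\Pi$ of the first kind, the law of the labels is at most $(g+1)^{|\calE|}$ times the uniform law on $\calE^g$. The density of $G_j^m$ with respect to $\mu^m$ is therefore at most
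\[
(g+1)^{|\calE|}\,q^{2(m-\lambda g)}\prod_{\text{listed subsets }S}\frac{d\nu_{j,\lambda}}{d\mu^\lambda}\big((G_{j,t})_{t\in S}\big).
\]
Each single label is uniform on $\calE$, so the functions in each subset have law $\nu_{j,\lambda}$. Taking expected logarithms and using \eqref{eq:chi} bounds the divergence from $\mu^m$ by $g\log5+o(m)$. Values of $\Pi$ of the second kind have total probability $o(1)$ and divergence $2mL$. Thus
\begin{equation}\label{eq:hide}
I(G_j^m;\Pi)\le\frac m\lambda\log5+o(m).
\end{equation}

For large $m$, \eqref{eq:group} and \eqref{eq:hide} give
\begin{align*}
I(X^m,Y^m;W)&=m\log J+m\log|\calE|-H(\xi^m|\Pi)\le mR_0,\\
I(X^m;U|W)&\le H(\xi_1^m|\Pi)\le mR_1,\\
I(\hX^m;W,U)&=2m\log J+I(G_1^m;\xi_1^m)\le2m\log J+2mL\le m(R_0+R_1),\\
I(\hX^m;W)&=2m\log J+I(G_1^m;\Pi)\le mR_0.
\end{align*}
The same bounds hold for decoder~2. Apply the inner bound of Theorem~\ref{thm:bounds} to the source $(X^m,Y^m)$ with averaged distortions. If $m$ does not divide the blocklength, each decoder draws the leftover symbols independently from its source marginal, at vanishing distortion cost. Hence $(\bR,0)\in\calR$.

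\subsection{Converse Proof for $\ell$ Letters}
Suppose that a distribution as in the theorem satisfies \eqref{eq:g1}--\eqref{eq:g3}. Put
\[
M:=(W,U,V),\qquad\Gamma:=I(U;V|W),\qquad\eta:=\sum_{t\in[\ell]}\Pr\{A_{1,t}\ne A_{2,t}\}.
\]

\subsubsection{Each Decoder Nearly Knows Its Vertex}
Given $(W,U)=(w,u)$, the variables $G_{1,t}$ and $\xi_{1,t}$ are independent. By \eqref{eq:win}, $G_{1,t}$ then equals $1$ on the whole conditional support of $\xi_{1,t}$. If this support has size $r(w,u)$, the conditional law of $G_{1,t}$ has divergence at least $2Lr(w,u)$ from $\mu$. Averaging and using \eqref{eq:g2} and \eqref{eq:chi},
\[
2L\,\E[r(W,U)]\le I(G_{1,t};W,U)+D(\nu_{1,1}\|\mu)=O(L).
\]
Since $H(\xi_{1,t}|W,U)\le\log\E[r(W,U)]$, we obtain
\begin{equation}\label{eq:know}
H(\xi_{1,t}|W,U)=O(1),\qquad\text{and likewise}\qquad H(\xi_{2,t}|W,V)=O(1).
\end{equation}

\subsubsection{The Sum Rate Bounds $\Gamma$ and $\eta$}
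Given $M$, the function $F_t$ is independent of $(A_{1,t},A_{2,t})$. So every point in the conditional support of $A_{1,t}$ or $A_{2,t}$ lies on the graph of $F_t$. There are at least $1+\Pr\{A_{1,t}\ne A_{2,t}|M\}$ such points, and each fixes $F_t$ at a different argument. Therefore
\[
I(F_t;M)\ge\big(1+\Pr\{A_{1,t}\ne A_{2,t}\}\big)\log J.
\]
The variables $F_1,\ldots,F_\ell,\xi^\ell$ are independent, so by \eqref{eq:know},
\[
I(X^\ell,Y^\ell;M)\ge\sum_tI(F_t;M)+I(\xi^\ell;M)\ge(\ell+\eta)\log J+\ell\log|\calE|-O(1).
\]
Together with \eqref{eq:g1}, \eqref{eq:sum} and $\lambda=6\ell$, this yields
\begin{equation}\label{eq:budget}
\Gamma+\eta\log J\le L/6+O(1).
\end{equation}

\subsubsection{An Upper Bound}
Data processing gives $I(A_1^\ell;A_2^\ell|W)\le\Gamma$. Fano's inequality, applied at each time, gives $H(A_j^\ell|A_{3-j}^\ell)\le\ell+2\eta\log J$. By \eqref{eq:budget},
\[
H(A_j^\ell|W)\le\Gamma+2\eta\log J+\ell\le L/3+O(1).
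\]
The uniform vector $A_j^\ell$ is independent of $G_j^\ell$. Hence \eqref{eq:g3} implies
\[
I(G_j^\ell;W)\le\ell R_0-I(A_j^\ell;W)=3\ell+H(A_j^\ell|W)\le L/3+O(1).
\]
From now on, consider time $t=1$ and drop this subscript. By \eqref{eq:know} and \eqref{eq:budget},
\[
I(\xi_1;\xi_2|W)\le\Gamma+H(\xi_1|W,U)+H(\xi_2|W,V)\le L/6+O(1).
\]
Adding these bounds gives
\begin{equation}\label{eq:upper}
I(\xi_1;\xi_2|W)+I(G_1;W)+I(G_2;W)\le\tfrac56L+O(1).
\end{equation}

\subsubsection{A Conflicting Lower Bound}
By data processing, $D(P\|P')\ge P(\mathcal A)\log(1/\beta)-1$ for every event $\mathcal A$ with $P'(\mathcal A)\le\beta$.

Condition on $W=w$. Call a value of $\xi_j$ \emph{heavy} if its conditional probability exceeds $1/q$, and \emph{light} otherwise. Let $p_j$ be the conditional probability that $\xi_j$ is heavy. There are fewer than $q$ heavy values. So the event that $G_j$ equals $1$ at some heavy value has $\mu$-probability at most $1/q$. By \eqref{eq:win}, its conditional probability is at least $p_j$. Thus
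\begin{equation}\label{eq:heavy}
D(P_{G_j|W=w}\|\mu)\ge p_jL-1.
\end{equation}

The set of edges with two light endpoints has conditional probability at least $1-p_1-p_2$. Under the product of the two conditional marginals, its probability is a bilinear form with nonnegative coefficients. The two arguments are vectors with entries in $[0,1/q]$ and sums at most $1$. Such a form is maximized by vectors that are uniform on $q$ vertices. By (G2), the probability is at most $3(\log N)/q$. For large $q$, it follows that
\begin{equation}\label{eq:light}
I(\xi_1;\xi_2|W=w)\ge(1-p_1-p_2)L-\log(3\log N)-1.
\end{equation}

Add \eqref{eq:light} and \eqref{eq:heavy} for $j=1,2$, and average over $w$. The average of the left side of \eqref{eq:heavy} is at most $I(G_j;W)+\log5$ by \eqref{eq:chi}. Since $\log N=2\lambda L$,
\[
I(\xi_1;\xi_2|W)+I(G_1;W)+I(G_2;W)\ge L-O(\log L).
\]
For large $q$ this contradicts \eqref{eq:upper}, and Theorem~\ref{thm:gap} follows.

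\end{document}
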